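# Planning in Large Markov Games with Cheap Auxiliary Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a simulator can play a Markov game at a cost independent of the number of states. The sparse-sampling planner of Kearns, Mansour and Singh pays, at each of $H$ steps, the product of the players' action counts and a polynomial in $H/\varepsilon$. We determine which of these costs are necessary.

For zero-sum games with $A$ and $B$ actions, we introduce CASP (Cascaded Self-Play). It uses inaccurate planners as centered control variates in the feedback of two bandit learners. It makes $(C(A+B))^H\varepsilon^{-2}(1+\ln(1/\varepsilon)/H)^{2H-2}$ simulator calls, and the base $A+B$ is optimal up to a constant.

For general-sum games with any number of players and at most $A$ actions each, $(CAH^4/\varepsilon^2)^H$ calls suffice for a Markov coarse correlated equilibrium. Here the cost of nested sampling cannot be removed. Even with two players, every memoryless local planner needs $(cA/\varepsilon^2)^H$ calls, and it needs $H^{\Omega(H)}$ calls at a small constant accuracy. A lower bound of order $\varepsilon^{-H}$ for subgame-perfect equilibria holds for arbitrary algorithms.

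## 1 Introduction

Many games have too many states to list but are easy to simulate. A local planner takes the current state, explores forward with the simulator, and returns one move. Kearns, Mansour and Ng (2002) showed that this can be done in a Markov decision process (MDP) at a cost independent of the state space. Kearns, Mansour and Singh (2000) extended the method to games. For two players with $A$ and $B$ actions, their cost is, up to logarithms in the base,

$$\big(AB\cdot\operatorname{poly}(H/\varepsilon)\big)^H .$$

The single-agent lower bound accounts only for $\max(A,B)^H$. This leaves two questions. Must a planner pay for every *joint* action at every step? Must the sample size needed for accuracy $\varepsilon$ also multiply from step to step?

**Running example: simultaneous pursuit.** A pursuer and an evader choose headings at the same time, and their positions then change at random. Each state defines an $A\times B$ matrix game whose entries are conditional means of later values. Positions may never repeat, so nothing can be tabulated. An accurate value at one successor requires a large search, whereas a rough value is much cheaper and has unknown bias.

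Our starting point is an idea of Zhang, Lyu, Kang and Zhou (2026) for evaluating language models. They estimate a conditional mean from cheap signals on a full pool and expensive residuals on a random subset. Centering prevents the bias of the cheap signals from reaching the estimate. They also sketch a cascade of raters on nested subsets.

We let the raters be planners of increasing accuracy. There is an obstacle: building a pool for every action pair already costs $AB$. We therefore randomize the cascade separately for each transition and let two bandit learners choose which transitions to sample. The resulting feedback is heavy-tailed, and the value computed from it must be accurate in mean square to serve as a rater one step earlier.

Our contributions are as follows.

- For zero-sum games, both questions have a negative answer. The optimal base is $\Theta(A+B)$, with a power of $1/\varepsilon$ that does not grow with $H$ (Theorem 1).
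- For general-sum games, the product of action counts is again unnecessary (Theorem 2), but the sample sizes must multiply (Theorems 3 and 4).

## 2 Related Work

**State-independent planning.** Grill, Valko and Munos (2016) give instance-dependent bounds for MDPs. Grill et al. (2019) obtain polynomial dependence on $1/\varepsilon$ for entropy-regularized MDPs and turn-based games. Beck et al. (2023) obtain it for unregularized discounted MDPs by multilevel iteration, and Meunier, Reisinger and Zhang (2025) treat regularized MDPs with general action spaces. For recent single-agent work, see Lev-Yehudi and Indelman (2026) and arXiv:2612.32437. We claim no novelty for the single-agent case. Lisý et al. (2013) place bandit learners in the nodes of finite simultaneous-move trees and prove convergence.

**The cost of multiple agents.** For a single matrix game, additive dependence on the action counts goes back to Grigoriadis and Khachiyan (1995). Products of action counts are avoided in tabular Markov games by Bai, Jin and Yu (2020), Jin et al. (2021), Song, Mei and Bai (2022), Li et al. (2022), and Daskalakis, Golowich and Zhang (2023). These bounds grow with the number of states. Theorem 2 is a direct combination of their per-state bandit step with sparse sampling.

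**Control variates and multilevel estimation.** Telescoping over accuracies is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Our feedback has the coupled-sum form of Rhee and Glynn (2015). Blanchet and Glynn (2015) use randomized multilevel estimates in optimization, and Şen, Hu and Kuhn (2026) study multistage nested expectations. Applying such methods to every matrix entry still costs a factor $AB$ per step.

**Planner costs in common notation.** In the zero-sum case the alternatives are

$$
\begin{aligned}
\text{sparse sampling:}\quad &(AB\cdot\operatorname{poly}(H/\varepsilon))^H,\\
\text{any recursion on full matrices:}\quad &\text{at least }(AB)^H,\\
\text{recursive bandits without a cascade:}\quad &((A+B)\operatorname{poly}(H/\varepsilon))^H,\\
\text{CASP:}\quad &(C_\delta(A+B))^H\varepsilon^{-2-\delta}\quad\text{for any }\delta\in(0,1].
\end{aligned}
$$

**Proof techniques.** Our learner combines the square-root potential of Audibert and Bubeck (2010), the optimistic bonus of Auer et al. (2002), and probability-dependent truncation as in Huang, Dai and Huang (2022). Our lower bounds measure squared Hellinger distance per query, following Ben-David and Blais (2020). Players' decisions also act as logic gates in the PPAD-hardness proof of Daskalakis, Golowich and Zhang (2023). To our knowledge, the upper bound in Theorem 1 and the lower bounds in Theorems 3 and 4 are new.

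## 3 CASP: Cascaded Self-Play

### 3.1 Setup

A game has horizon $H$, $m$ players, and a countable set of states with arbitrary names. Each state has a *height* $h\in\{0,\dots,H\}$, the number of remaining steps. Given a state and a joint action, the simulator returns a fresh sample of a reward vector in $[0,1]^m$ and a state of height $h-1$.

A **planner** receives a state, its height, $H$, $\varepsilon$ and the action counts. It may call the simulator at that state and at states returned by its earlier calls. It then outputs a joint action and keeps no memory. The law of its output defines a Markov policy $\sigma$. Its **cost** is the supremum, over games and states, of its expected number of calls.

In a zero-sum game, the column player pays a scalar reward to the row player. The value satisfies $V^\star=0$ at height $0$ and

$$Q^\star_s(a,b)=\mathbb E[r+V^\star(s')\mid s,a,b],\qquad V^\star(s)=\operatorname{val}Q^\star_s,$$

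where $\operatorname{val}G=\max_x\min_y x^\top Gy$ over mixed strategies. A planner is $\varepsilon$-optimal if each player's marginal policy secures $V^\star$ up to $\varepsilon$, from every state and against every opponent. Let $N_{\rm zs}$ be the infimum cost of such planners.

In a general-sum game, let $V_i(s)$ be player $i$'s value under $\sigma$. Let $V_i^\dagger(s)$ be its best-response value against $\sigma_{-i}$. The policy is an **$\varepsilon$-coarse correlated equilibrium** ($\varepsilon$-CCE) if $V_i^\dagger(s)-V_i(s)\le\varepsilon$ for all $i$ and $s$. Let $N_{\rm gs}$ be the infimum cost of inducing one, for $m\ge2$ players with at most $A$ actions each.

Requiring these guarantees only at the initial state would change nothing. Any subgame can be reached through a deterministic prefix that the planner does not see.

### 3.2 Centered cascade

For zero-sum games, divide the rewards by $H$, so that all returns lie in $[0,1]$. Fix $\delta\in(0,1]$ and put $\pi_j=2^{-(2+\delta/2)j}$.

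One *feedback of depth $n$* at $(s,a,b)$ is generated as follows. Draw $(r,s')$ from the simulator. Independently draw $J\in\{0,\dots,n\}$ with $\Pr(J\ge j)=\pi_j$. Let $X_0=0$, and let $X_j$ be a fresh estimate of $V^\star(s')$ with root mean squared error at most $2^{-j}$. With $w_j=\mathbf 1\{J\ge j\}/\pi_j$, return

$$Y=r+\sum_{j=1}^n w_j(X_j-X_{j-1}).\tag{1}$$

Only $X_1,\dots,X_J$ are computed. Summation by parts gives

$$Y=r+X_n+\sum_{j=1}^n(w_j-w_{j-1})(X_n-X_{j-1}).\tag{2}$$

The factors $w_j-w_{j-1}$ have mean zero. The cheaper planners therefore affect only the variance and the cost.

### 3.3 The CASP planner

**The learner.** Consider $K$ actions, $T$ rounds, and feedback with second moment at most $\nu^2$. Divide the feedback by $\nu$. If $T<4K$, play uniformly. Otherwise set $\lambda=1/\sqrt{KT}$ and $\eta=1/(6\sqrt T)$, and let $x_1$ be uniform. In round $t$, draw $a_t$ from $p_t=(1-K\lambda)x_t+\lambda\mathbf 1$ and observe $Y_t$. Form

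$$W_{t,a}=\frac{\mathbf 1\{a_t=a\}Y_t}{p_{t,a}},\qquad \ell_{t,a}=\lambda+\sqrt{x_{t,a}/T},$$

$$Z_{t,a}=W_{t,a}\mathbf 1\{|W_{t,a}|\le1/\ell_{t,a}\},\qquad \beta_{t,a}=\frac{\ell_{t,a}}{p_{t,a}},\qquad g_t=Z_t+2\beta_t.$$

Let $x_{t+1}$ maximize $\eta\langle x,g_t\rangle-\mathcal B(x,x_t)$ over the simplex, where

$$\mathcal B(x,y)=\sum_a\frac{(\sqrt{x_a}-\sqrt{y_a})^2}{\sqrt{y_a}}.$$

**The recursion.** For $k\ge1$, the procedure $\mathrm{CASP}_h(s,k)$ sets

$$\Gamma=\sum_{j=1}^{k+1}2^{\delta j/2},\qquad \nu^2=13\Gamma,\qquad T=\big\lceil2^{14}\nu^2(A+B)4^k\big\rceil.$$

It runs a row learner and a column learner for $T$ rounds. In each round they independently choose $a_t$ and $b_t$. One feedback $Y_t$ of depth $k+1$ is generated at $(s,a_t,b_t)$, with $X_j$ the value returned by $\mathrm{CASP}_{h-1}(s',j)$. The row learner receives $Y_t$ and the column learner receives $-Y_t$. At $h=1$ we use $Y_t=r$ and $\nu=1$.

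The returned value is $T^{-1}\sum_tY_t$. The returned action is $(a_\tau,b_\tau)$ for a uniformly random round $\tau$.

### 3.4 General-sum games

Here we keep the original reward scale and drop the cascade. The procedure $\mathrm{Play}_h(s)$ runs one learner per player, with $\nu=H$, for $T=\lceil43^2AH^4/\varepsilon^2\rceil$ rounds.

In round $t$, it simulates the chosen joint action $a_t$ and obtains $(r,s')$. The feedback vector $Y_t$ is $r$ plus the payoff vector returned by $\mathrm{Play}_{h-1}(s')$, which is zero when $h=1$. The procedure returns $(a_\tau,Y_\tau)$ for a uniformly random $\tau$.

## 4 Theory

Proofs are in the appendices. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $c,C$ for positive absolute constants.

**Proposition 1 (Centered feedback).** *The feedback (1) satisfies*

$$|\mathbb EY-Q_s^\star(a,b)|\le2^{-n},\qquad \mathbb EY^2\le4+9\sum_{j=1}^n4^{-j}/\pi_j.$$

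**Proposition 2 (Self-play under a second-moment bound).** *Suppose each query to $(a,b)$ returns a fresh variable with mean $G(a,b)$ and second moment at most $\nu^2$. Run the two learners for $T$ rounds, and put $e=64\nu\sqrt{(A+B)/T}$. Then*

$$\Big\|T^{-1}\sum_tY_t-\operatorname{val}G\Big\|_2\le e.$$

*The laws of $a_\tau$ and $b_\tau$ each secure $\operatorname{val}G$ up to $e$.*

The bound contains no logarithm of $A+B$ or $T$. Any such factor would be raised to the power $H$ by the recursion.

**Theorem 1 (Zero-sum planning).** *Let $\max(A,B)\ge2$, $0<\varepsilon\le1/16$ and $\delta\in(0,1]$. Then*

$$2^{-10}\max(A,B)^H\varepsilon^{-2}\ \le\ N_{\rm zs}\ \le\ \big(2^{31}(A+B)\big)^H\delta^{-2(H-1)}\varepsilon^{-2-\delta}.$$

*In particular,*

$$N_{\rm zs}\le\big(C(A+B)\big)^H\varepsilon^{-2}\Big(1+\frac{\ln(1/\varepsilon)}H\Big)^{2H-2}.$$

*At the same cost, CASP estimates $V^\star(s)$ with root mean squared error at most $\varepsilon$.*

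The lower bound is the classical single-agent one. For $e^{-H}\le\varepsilon\le 1/16$, the two bounds give $N_{\rm zs}=(\Theta(A+B))^H\varepsilon^{-2}$. A deterministic tree with $A=B$ has $A^{2H}$ leaves, and at fixed accuracy CASP reads only $(CA)^H$ of them.

**Corollary 1 (Discounted games).** *Fix a discount factor $\gamma\in(0,1)$ and $\max(A,B)\ge2$. Let $N(\varepsilon)$ be the infimum cost of an $\varepsilon$-optimal planner for discounted zero-sum games. Then*

$$\frac{\ln\max(A,B)}{\ln(1/\gamma)}\le\limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}\le3+\frac{\ln(C(A+B))}{\ln(1/\gamma)}.$$

The ratio of the two sides tends to one as $A+B\to\infty$.

**Theorem 2 (General-sum upper bound).** *For every number of players and $0<\varepsilon\le1$,*

$$N_{\rm gs}\le\big(2^{12}AH^4/\varepsilon^2\big)^H.$$

**Theorem 3 (General-sum lower bound).** *Let $A\ge2$ and $0<\varepsilon\le2^{-12}$. For every integer $1\le F\le H$,*

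$$N_{\rm gs}\ge2^{-30H}\big(AF/\varepsilon^2\big)^{H-F+1}.$$

*This holds already for two-player turn-based games.*

Taking $F=1$ shows that $N_{\rm gs}=\Theta_H(A^H\varepsilon^{-2H})$ for each fixed horizon. If $\ln(A/\varepsilon^2)\le\sqrt H$, taking $F=\lceil\sqrt H\rceil$ gives

$$\big(cA\sqrt H/\varepsilon^2\big)^H\le N_{\rm gs}\le\big(CAH^4/\varepsilon^2\big)^H.$$

For fixed action counts and fixed small $\varepsilon$, the cost is therefore $e^{\Theta(H)}$ in zero-sum games and $e^{\Theta(H\ln H)}$ in general-sum games. In turn-based games the CCE and Nash conditions coincide, so Theorem 3 also applies to Nash planners.

The proof of Theorem 3 uses locality and the absence of memory. The next result needs neither. Its games are trees, so the state records the history and an $\varepsilon$-CCE is a subgame-perfect $\varepsilon$-equilibrium.

**Theorem 4 (Unrestricted algorithms).** *Let $A\ge2$ and $0<\varepsilon\le2^{-14}H^{-3}$. Consider an algorithm that may query any state of a two-player turn-based tree game. Suppose that on every such game, with probability at least $2/3$, it outputs the root action distribution of some $\varepsilon$-CCE. Then on some game it makes at least $(2^{-23}A/(H\varepsilon))^H$ calls in expectation.*

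## 5 Conclusion

In a zero-sum game, planners of all accuracies approximate the same value. Cheap planners are then effective control variates for expensive ones, and bandit self-play removes the need to visit all joint actions. In a general-sum game, a small change in one player's incentives can change another player's payoff by a constant. Theorems 3 and 4 show that this effect compounds over the horizon.

**Limitations.** The constants are large, and we make no claim of practical speed. The zero-sum bounds differ by $C^H(1+\ln(1/\varepsilon)/H)^{2H-2}$. The general-sum bounds do not identify the power of $H$ in the base. Theorem 4 has no matching upper bound here. Our general-sum lower bounds do not cover planners with memory that seek equilibrium only from the initial state.

## Appendix A. Technical Lemmas

**Lemma 1 (Regret in mean square).** *Suppose that, given the past and $a_t=a$, the feedback has mean $\mu_t(a)$ and second moment at most $\nu^2$, where $\mu_t$ is predictable. For every fixed distribution $u$, the regret $R=\sum_t\langle u-p_t,\mu_t\rangle$ of the learner satisfies $\|R_+\|_2\le43\nu\sqrt{KT}$.*

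*Proof.* Take $\nu=1$, so $|\mu_t(a)|\le1$. If $T<4K$, then $R\le2T\le4\sqrt{KT}$. Assume $T\ge4K$. Then $p_{t,a}\ge\max(\lambda,x_{t,a}/2)$, and hence

$$\beta_{t,a}\le1+\sqrt{2/(T\lambda)}\le2,\qquad \langle x_t,\beta_t\rangle\le2\sum_a\ell_{t,a}\le4\sqrt{K/T}.$$

Write $\mathbb E_t$ for expectation given the past, and put $\bar Z_t=\mathbb E_tZ_t$. Since $\mathbb E_tW_{t,a}=\mu_t(a)$ and $\mathbb E_tW_{t,a}^2\le1/p_{t,a}$, truncation gives $|\bar Z_{t,a}-\mu_t(a)|\le\beta_{t,a}$. Also $\|x_t-p_t\|_1\le2\sqrt{K/T}$. Therefore

$$R\le\underbrace{\sum_t\langle u-x_t,g_t\rangle}_{R_1}+\underbrace{\sum_t\langle u,\bar Z_t-Z_t-\beta_t\rangle}_{R_2}+\underbrace{\sum_t\langle x_t,Z_t-\bar Z_t\rangle}_{R_3}+14\sqrt{KT}.$$

*The term $R_1$.* The function $\mathcal B$ is the Bregman divergence of $-2\sum_a\sqrt{x_a}$. Optimality of $x_{t+1}$ gives

$$\eta\langle u-x_t,g_t\rangle\le\mathcal B(u,x_t)-\mathcal B(u,x_{t+1})+\big[\eta\langle x_{t+1}-x_t,g_t\rangle-\mathcal B(x_{t+1},x_t)\big].$$

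Fix a coordinate, and write $x=x_{t,a}$, $g=g_{t,a}$ and $d=\sqrt{x_{t+1,a}}-\sqrt x$. We have $\eta\sqrt x|g|\le\eta(\sqrt T+4)\le1/2$. This coordinate contributes to the bracket

$$\eta g(2d\sqrt x+d^2)-\frac{d^2}{\sqrt x}\le2\eta gd\sqrt x-\frac{d^2}{2\sqrt x}\le2\eta^2g^2x^{3/2}.$$

Using $\mathcal B(u,x_1)\le2\sqrt K$ and $g^2\le2Z_{t,a}^2+32$, we obtain

$$R_1\le12\sqrt{KT}+11\sqrt T+\sum_tU_t,\qquad U_t=4\eta\sum_ax_{t,a}^{3/2}Z_{t,a}^2.$$

Here $\mathbb E_tU_t\le\frac43\sqrt{K/T}$. Only coordinate $a_t$ contributes, and it satisfies $x|Z|\le2|Y_t|$ and $\sqrt x|Z|\le\sqrt T$. Thus $U_t\le\frac43|Y_t|$. Splitting off the martingale part gives $\|\sum_tU_t\|_2\le3\sqrt{KT}$, so $\|(R_1)_+\|_2\le26\sqrt{KT}$.

*The term $R_2$.* The variable $v=\lambda\langle u,Z_t\rangle$ satisfies $|v|\le1$ and

$$\mathbb E_tv^2\le\lambda^2\sum_au_a/p_{t,a}\le\lambda\langle u,\beta_t\rangle.$$

The inequality $e^{-v}\le1-v+v^2$ gives $\mathbb E_t\exp(\lambda\langle u,\bar Z_t-Z_t-\beta_t\rangle)\le1$. Hence $\mathbb Ee^{\lambda R_2}\le1$. Since $y_+^2\le e^y$, we have $\|(R_2)_+\|_2\le\sqrt{KT}$.

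*The term $R_3$.* This is a martingale, and $|\langle x_t,Z_t\rangle|\le2|Y_t|$. Thus $\|R_3\|_2\le2\sqrt T$.

The constants sum to $26+1+2+14=43$. ∎

For the lower bounds, let $\mathcal L^0,\mathcal L^1$ be laws on a finite string of bits. A *reader* is a randomized algorithm that reads bits adaptively. Let $N$ be its number of reads and $P_z$ the law of its transcript under $\mathcal L^z$, including its random seed.

Write $D(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\sqrt D$ is a metric and $\mathrm{TV}^2\le D\le\mathrm{KL}$. We say that the pair has **rate $\rho$** if every reader satisfies

$$D(P_0,P_1)\le\rho\min(\mathbb E_0N,\mathbb E_1N).$$

The pair in which a single bit equals $z$ has rate $2$.

**Lemma 2 (Symmetrization).** *If every reader satisfies $D(P_0,P_1)\le\rho(\mathbb E_0N+\mathbb E_1N)$, then the pair has rate $54\rho$.*

*Proof.* By averaging over seeds, it suffices to treat a deterministic decision tree. Let $p_z(v)$ be the probability of reaching node $v$. Prune at the first nodes where $p_1/p_0\notin[1/2,2]$.

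Each remaining internal node has $p_0+p_1\le3\min(p_0,p_1)$. The two expected costs of the pruned tree therefore sum to at most $3\min_z\mathbb E_zN$. The leaves below a pruned node contribute at most $p_0+p_1\le18(\sqrt{p_0}-\sqrt{p_1})^2$ to $D$. So pruning reduces $D$ by a factor of at most $18$. ∎

**Lemma 3 (Independent blocks).** *Let $(\mathcal L^0,\mathcal L^1)$ have rate $\rho$. Let $P_\phi$ be a reader's transcript law on independent blocks, where block $j$ has law $(1-\phi_j)\mathcal L^0+\phi_j\mathcal L^1$. Let $N_j$ count reads in block $j$. If all $\psi_j\in(0,1)$, then*

$$\mathrm{KL}(P_\phi\|P_\psi)\le2\rho\sum_j\frac{(\phi_j-\psi_j)^2}{\min(\psi_j,1-\psi_j)}\,\mathbb E_\phi N_j.$$

*Proof.* Given the seed, a transcript's probability is the product over blocks of the probabilities of the bits seen there. The log-likelihood ratio is thus a sum over $j$.

Fix the seed and all blocks other than $j$. The reader becomes a decision tree on block $j$, with leaf probabilities $p_0,p_1$. The conditional mean of the $j$th term is the KL divergence between their two mixtures. Bounding it by the $\chi^2$ divergence gives

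$$(\phi_j-\psi_j)^2\sum\frac{(p_1-p_0)^2}{(1-\psi_j)p_0+\psi_jp_1}\le\frac{2(\phi_j-\psi_j)^2}{\min(\psi_j,1-\psi_j)}D(p_0,p_1).$$

By the rate assumption, $D(p_0,p_1)$ is at most $\rho$ times the expected cost of this tree under any mixture. Average and sum over $j$. ∎

## Appendix B. Proofs for Zero-Sum Games

### B.1 Proof of Proposition 1

The sequence $(w_j)$ is a martingale independent of $r$ and the $X_j$. Its increments have variances $1/\pi_j-1/\pi_{j-1}$. By (2), $\mathbb EY=\mathbb E(r+X_n)$ and

$$\mathbb EY^2\le\mathbb E(r+X_n)^2+\sum_{j=1}^n\pi_j^{-1}\mathbb E(X_n-X_{j-1})^2.$$

Now use $\|X_n-V^\star(s')\|_2\le2^{-n}$, $\|r+X_n\|_2\le2$ and $\|X_n-X_{j-1}\|_2\le3\cdot2^{-j}$. ∎

### B.2 Proof of Proposition 2

Let $p_t,q_t$ be the learners' distributions, and put $S=\sum_tp_t^\top Gq_t$. Lemma 1 applies to

$$R(x)=\sum_tx^\top Gq_t-S,\qquad R'(y)=S-\sum_tp_t^\top Gy.$$

For optimal strategies $x^\star,y^\star$ of $G$,

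$$-R(x^\star)\le S-T\operatorname{val}G\le R'(y^\star).$$

The martingale $\sum_tY_t-S$ has $L^2$ norm at most $\nu\sqrt T$. The first claim follows from $43(\sqrt A+\sqrt B)+1\le64\sqrt{A+B}$.

Let $\bar x=T^{-1}\sum_t\mathbb Ep_t$ be the law of $a_\tau$. For every fixed $y$,

$$T\bar x^\top Gy=\mathbb ES-\mathbb ER'(y)\ge T\operatorname{val}G-\mathbb ER(x^\star)-\mathbb ER'(y)\ge T(\operatorname{val}G-e).$$

The column player is symmetric. ∎

### B.3 Proof of Theorem 1

*Accuracy and cost.* We show by induction on $h$ that $\mathrm{CASP}_h(s,k)$ has $L^2$ error at most $2^{-k}$ in the rescaled game, and expected cost at most $\Lambda_h2^{(2+\delta)k}$, where

$$\Lambda_h=\big(2^{25}(A+B)\big)^h\delta^{-2(h-1)}.$$

For $h=1$ this follows from Proposition 2. For $h>1$, let $G$ be the mean feedback matrix. Proposition 1 gives $\|G-Q_s^\star\|_\infty\le2^{-k-1}$ and second moments at most $4+9\Gamma\le\nu^2$. The choice of $T$ gives $e\le2^{-k-1}$ in Proposition 2. Since $\operatorname{val}$ is 1-Lipschitz in the entrywise maximum norm, the error is at most $2^{-k}$.

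Given the past, one feedback has expected cost at most

$$1+\Lambda_{h-1}\sum_{j\le k+1}\pi_j2^{(2+\delta)j}\le2\Lambda_{h-1}\Gamma.$$

Since $1-2^{-\delta/2}\ge\delta/4$, we have $\Gamma^2\le32\cdot2^{\delta k}/\delta^2$. The total expected cost is at most

$$2^{15}\cdot13\Gamma(A+B)4^k\cdot2\Lambda_{h-1}\Gamma\le\Lambda_h2^{(2+\delta)k}.$$

*The policy.* Take $k=\lceil\log_2(2H^2/\varepsilon)\rceil$. By Proposition 2, the law $\bar x$ of the row action satisfies

$$\min_y\bar x^\top Q_s^\star y\ge V^\star(s)-3\cdot2^{-k-1}.$$

In the original units this is a loss of at most $\varepsilon/H$ per step. Backward induction bounds the total loss by $\varepsilon$ against any opponent. The same holds for the column player, and the value error is at most $H2^{-k}\le\varepsilon$.

The cost is at most $64H^6\Lambda_H\varepsilon^{-2-\delta}$, and $64H^6\le64^H$. For the second upper bound take $\delta=(1+\ln(1/\varepsilon)/H)^{-1}$, so that $\varepsilon^{-\delta}\le e^H$.

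*The lower bound.* Suppose $A\ge B$; the other case is symmetric. Use a deterministic $A$-ary tree that ignores the column action. All rewards are zero except on its $A^H$ final edges, where they are Bernoulli$(1/2)$.

At least $A-1$ root actions are chosen with probability at most $1/2$. Raise the mean of one final edge below such an action by $4\varepsilon$. The planner must now choose that action with probability at least $3/4$.

Each call on the changed edge contributes at most $64\varepsilon^2$ to the KL divergence. By Pinsker's inequality, that edge receives at least $1/(512\varepsilon^2)$ calls in expectation in the original game. There are at least $A^H/2$ such edges. ∎

### B.4 Proof of Corollary 1

Put $\varepsilon'=(1-\gamma)\varepsilon/3$, and take the least $H$ with $\gamma^H/(1-\gamma)\le\varepsilon'$. At each move, run CASP with $\delta=1$ and accuracy $\varepsilon'$ on the discounted game truncated after $H$ steps.

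The one-step loss relative to the infinite-horizon $Q^\star$ is at most $3\varepsilon'$, so the total loss is at most $\varepsilon$. Since $H=\ln(1/\varepsilon)/\ln(1/\gamma)+O_\gamma(1)$, Theorem 1 gives the upper bound.

For the lower bound, again suppose $A\ge B$. Take a zero-reward tree of the largest depth $d$ with $\gamma^d\ge4\varepsilon$. Let one leaf, below a root action chosen with probability at most $1/2$, instead pay $1$ forever. That action's probability must rise to at least $3/4$. The leaf is therefore queried with probability at least $1/4$ in the original game. Summing over leaves gives $N(\varepsilon)\ge A^d/8$. ∎

## Appendix C. Proof of Theorem 2

Let $Q_i(s,a)$ be the action values of the induced policy $\sigma$. By induction, the payoff returned by $\mathrm{Play}_h(s)$ lies in $[0,h]^m$ and has mean $(V_i(s))_i$. Indeed, given the past and $a_t$, the feedback has mean $(Q_i(s,a_t))_i$, and $a_\tau$ has law $\sigma(s)$.

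Apply Lemma 1 in expectation to player $i$ and a fixed action $a_i'$. It gives

$$\mathbb E_{a\sim\sigma(s)}Q_i(s,a_i',a_{-i})-V_i(s)\le43H\sqrt{A/T}\le\varepsilon/H.$$

Backward induction gives $V_i^\dagger-V_i\le h\varepsilon/H$ at height $h$. The number of calls is at most $T+\dots+T^H\le2T^H$. ∎

## Appendix D. Proof of Theorem 3

Fix a planner that always induces an $\varepsilon$-CCE. We build a random game from the leaves upward. At each height we offer the planner a small advantage. If it detects the advantage, its decision becomes a harder bit for the other player to predict. If it does not, it accumulates regret, and we try again one level higher.

### D.1 The games

At each height $h$ we construct two laws $\mathcal L_h^0,\mathcal L_h^1$ on games. They share their tree, transitions and rewards, except for bits at the leaves. A draw from $\mathcal L_h^z$ has *type* $z$. Every state receives an independent uniform name in $[0,1]$.

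A leaf of type $z$ pays $z$ to player 1 on arrival. We count this payment as the leaf's value, so $V_1=V_1^\dagger=z$ and $V_2=V_2^\dagger=0$ there.

At a state of height $h+1$, one player is active and the other's action is ignored. The active player has one *reference* action and $A-1$ *test* actions. The passive player receives $1$ if a test action is chosen and $0$ otherwise. Action $a$ leads to a uniformly random one of its own $M$ children. Given parameters $(p_a)$, the children are independent, and those below $a$ have type $1$ with probability $p_a$.

For $y\in\{0,1\}$, the law $\mathcal L^{\phi,y}$ assigns the parameters as follows:

- The reference action has $p_a=\phi+\kappa$.
- Each test action has $p_a=\phi$, except that if $y=1$, one uniformly random test action has $p_a=\phi+2\kappa$.

Call a test action *wrong* if $y=0$, and call the reference action *wrong* if $y=1$. The parameter of a wrong action is $\kappa$ below the largest one.

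A simulator call reveals at most one leaf bit, so every planner defines a reader.

**Lemma 4.** *Suppose $(\mathcal L_h^0,\mathcal L_h^1)$ has rate $\rho$.*

1. *The pair $(\mathcal L^{\phi,0},\mathcal L^{\phi,1})$ has rate $864\kappa^2\rho/(\mu A)$, where $\mu=\min(\phi+2\kappa,1-\phi-2\kappa)$.*
2. *Any two mixtures of laws $\mathcal L^{\phi,y}$ form a pair of rate $108\rho$.*

*Proof.* For part 1, condition on the special action $a$, and let $N_a$ count reads below it. Lemma 3 bounds the KL divergence by $8\kappa^2\rho\,\mathbb E_0N_a/\mu$. Average over the $A-1\ge A/2$ choices using convexity, and apply Lemma 2.

For part 2, compare each law with the law in which all parameters equal $1/2$. By Lemma 3 and convexity, the two KL divergences are at most $\rho\mathbb E_0N$ and $\rho\mathbb E_1N$. Thus $D(P_0,P_1)\le2\rho(\mathbb E_0N+\mathbb E_1N)$, and Lemma 2 applies. ∎

### D.2 Choosing the next pair

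Set

$$\zeta=\frac1{16F},\qquad\kappa=\frac{64\varepsilon}F\le\frac\zeta4,\qquad\xi=\frac\varepsilon{4H},\qquad M\ge\frac{AH^2}{\xi^2}.$$

We maintain a target player $i_h$, starting with $i_0=1$. This player is active at height $h+1$. For $\phi\in\{\zeta,1-\zeta\}$, let $t^{\phi,y}$ be the probability that the planner chooses a test action at the root of a draw from $\mathcal L^{\phi,y}$.

- **Success.** If $t^{\phi,1}-t^{\phi,0}\ge1/2$ for some $\phi$, set $\mathcal L_{h+1}^z=\mathcal L^{\phi,z}$. The passive player becomes the target.
- **Failure.** Otherwise, let $\mathcal L_{h+1}^0$ be the equal mixture of $\mathcal L^{\zeta,0}$ and $\mathcal L^{\zeta,1}$. Define $\mathcal L_{h+1}^1$ likewise with $1-\zeta$. The target is unchanged.

Write $E_i=V_i^\dagger-V_i$. Every game of height at most $H$ is a subgame of one of height $H$, so $0\le E_i\le\varepsilon$. With $\mathbb E_z$ denoting expectation at the root under $\mathcal L_h^z$, define

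$$\Delta_{h,i}=\mathbb E_1V_i-\mathbb E_0V_i,\qquad e_{h,i}=\min_z\mathbb E_zE_i.$$

We claim that the number $f$ of failures up to height $h$ is at most $F-1$, and that

$$\Delta_{h,i_h}\ge\frac25-\frac f{8F},\qquad \max_i|\Delta_{h,i}|\le2(f+1),\qquad e_{h,1}+e_{h,2}\ge\frac{f\kappa}{16}-4h\xi.\tag{3}$$

### D.3 Proof of the claim

The claim holds at $h=0$. Assume it at height $h$. In particular, $\Delta_{h,i_h}\ge1/4$ and $2\kappa|\Delta_{h,i}|\le1/16$ for both players.

The planner is local and memoryless, so $V_i$ and $E_i$ at a child depend only on that child's subgame. Given the parameters, the average of either quantity below an action is an average of $M$ independent variables in $[0,H]$. Its largest deviation from its conditional mean, over the $A$ actions, has expectation at most $H\sqrt{A/M}\le\xi$.

It follows that under $\mathcal L^{\phi,y}$, or a mixture over $y$,

$$\Big|\mathbb EV_i(\text{root})-\mathbf 1\{i\ne i_h\}\,t-\mathbb E_0V_i-\bar p\,\Delta_{h,i}\Big|\le\xi.\tag{4}$$

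Here $t$ is the probability of a test action, and $\bar p\in[\phi,\phi+2\kappa]$ is the expected parameter of the chosen action.

*After a success,* (4) shows that the new target has difference at least $1/2-1/16-2\xi\ge2/5$. Both players have absolute difference at most $1+1/16+2\xi\le2$.

*After a failure,* the two values of $\bar p$ differ by an amount in $[1-3\zeta,1]$. Each absolute difference grows by at most $1+2\xi\le2$. The target's difference is at least

$$(1-3\zeta)\Big(\frac25-\frac f{8F}\Big)-2\xi\ge\frac25-\frac{f+1}{8F}.$$

This proves the first two inequalities of (3).

For the third, let $\bar E_i(a)$ be the average of $E_i$ below action $a$. Let $g=\max_aQ_{i_h}(a)-V_{i_h}\ge0$ be the active player's one-step regret at the root. The best-response recursion gives

$$E_i(\text{root})\ge\min_a\bar E_i(a)+\mathbf 1\{i=i_h\}\,g,$$

and $\mathbb E\min_a\bar E_i(a)\ge e_{h,i}-\xi$.

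After a failure, under either new law, a wrong action has probability $(t^{\phi,0}+1-t^{\phi,1})/2>1/4$. Hence

$$\mathbb Eg\ge\frac{\kappa\Delta_{h,i_h}}4-2\xi\ge\frac\kappa{16}-2\xi.$$

The third inequality follows in both cases. If this step were the $F$th failure, that inequality would give $2\varepsilon\ge F\kappa/16-4H\xi=3\varepsilon$, which is impossible. The claim is proved.

### D.4 Counting calls

There are at least $H-F+1$ successes. At each one, $\mu\ge\zeta/2$, so Lemma 4 multiplies the rate by at most $2^{27}\varepsilon^2/(AF)$. A failure multiplies it by $108$. Since $\varepsilon^2/(AF)\le1$, the pair produced by the last success has rate

$$\rho\le2\cdot2^{27H}\big(\varepsilon^2/(AF)\big)^{H-F+1}.$$

The planner's root action distinguishes this pair with total variation at least $1/2$. Its transcripts therefore have $D\ge1/4$, and its cost is at least $1/(4\rho)$. This is at least the stated bound. ∎

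## Appendix E. Proof of Theorem 4

Use the games of Appendix D.1 with alternating active players and $\mathcal L_{h+1}^z=\mathcal L^{1/2,z}$. Set

$$\kappa=8\sqrt{H\varepsilon}\le\frac1{16H},\qquad \xi=\frac\kappa{32H},\qquad \omega_h=\frac{h\kappa}{4H}.$$

By Hoeffding's inequality and a union bound, we can take $M$ so large that the following holds with probability at least $0.96$: below every action of every state, the fraction of type-1 children is within $\xi$ of its parameter. Fix such a game and any $\varepsilon$-CCE.

Let $z(s)$ be the type of $s$. Let $u(s)$ and $v(s)$ be the values of its passive and active players, with $u=z$ and $v=0$ at leaves. We claim that, across states of height $h$, the quantity $u-z$ lies in an interval of length $\omega_h$. For $h\ge1$ we claim the same for $v-\kappa z$.

Assume this at height $h<H$. Across states and actions at height $h+1$, the active player's $Q(a)-p_a$ lies in an interval of length $\omega_h+2\xi\le\kappa/2$. A wrong action thus loses at least $\kappa/2$. The total probability of wrong actions is at most $2\varepsilon/\kappa=\xi$.

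Since $\max_ap_a=1/2+\kappa+\kappa z$ and $0\le\max_aQ(a)-v\le\varepsilon$, the quantity $v-\kappa z$ lies in an interval of length $\omega_h+2\xi+\varepsilon\le\omega_{h+1}$.

The passive player's expected immediate reward is within $\xi$ of $z$. Its continuation value lies in an interval of length $\omega_h+2\kappa^2+2\kappa\xi$. So $u-z$ lies in an interval of length at most $\omega_h+4\xi+2\kappa^2\le\omega_{h+1}$. This completes the induction.

Every $\varepsilon$-CCE therefore plays a test action at the root with probability within $\xi$ of the root's type. The algorithm identifies that type with probability at least $0.64$ under each law. Its transcripts have total variation at least $1/4$, and so $D\ge1/16$.

By Lemma 4 with $\mu\ge1/4$, the pair at height $H$ has rate $2(2^{18}H\varepsilon/A)^H$. The expected number of calls is therefore at least

$$\frac1{32}\Big(\frac A{2^{18}H\varepsilon}\Big)^H\ge\Big(\frac{2^{-23}A}{H\varepsilon}\Big)^H.\qquad∎$$
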